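# Adversaries with Full Information in the Friedkin–Johnsen Model: Polarization Versus Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu, Neumann and Gionis studied an adversary who raises the innate opinions of $k$ out of $n$ users to the extreme value $1$, in order to maximize polarization or disagreement in the Friedkin–Johnsen model. They obtained a constant-factor approximation when $k$ is a constant fraction of $n$ and the opinions satisfy certain conditions. They left the problem with arbitrary opinions open.

We show that the two measures behave very differently in this problem. For polarization we give an $O(\sqrt{k})$-approximation, and we prove that the exponent $1/2$ is optimal under the planted clique hypothesis, even on connected unweighted graphs. The same hypothesis rules out a factor of $n^{1/40}$, even when exactly a prescribed constant fraction of the users must be changed. The reason is that polarization can encode any positive semidefinite quadratic form, up to scaling and a small error. For disagreement, in contrast, we give a randomized $O(\log^5 n)$-approximation for all weighted graphs, opinions and budgets.

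## 1 Introduction

An attacker who wants to divide a community can try to radicalize a few of its members and let their influence spread. The Friedkin–Johnsen (FJ) model [11] makes it possible to quantify such attacks. The damage is usually measured by *polarization*, the spread of the opinions around their mean, or by *disagreement*, the total squared difference along the edges. Both are called *discord*.

Tu, Neumann and Gionis [20] considered an adversary who sets $k$ innate opinions to $1$. They showed that for $k=\alpha n$, with constant $\alpha\in(0,1)$, the topology alone suffices to come within a constant factor of the best attack, provided that the opinions satisfy three technical conditions. Their analysis is the same for both measures: it uses only that each is a positive semidefinite form that vanishes on constant vectors. They asked for approximation algorithms for the *full-information problem*, in which the opinions are known but arbitrary.

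This leads to the following question: *How close to optimal can an efficient adversary get without conditions on the opinions, and does the answer depend on the measure?*

**Our Contributions.** First, we show that polarization can encode an arbitrary positive semidefinite form, up to scaling and a small error (Theorem 1). The construction uses a connected unweighted graph of polynomial size.

Second, we show that the guarantee of [20] cannot be extended to arbitrary opinions, under standard hypotheses. Under the planted clique hypothesis, polarization cannot be approximated within $k^{1/2-\varepsilon}$ or within $n^{1/40}$. Under the Exponential Time Hypothesis (ETH), it cannot be approximated deterministically within $\exp((\log n)^{\delta})$ for any $\delta<1/2$ (Theorem 2). The bounds in terms of $n$ also hold when exactly $k=\lceil\alpha n\rceil$ opinions must change (Corollary 3).

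Third, we give an $O(\sqrt k)$-approximation (Theorem 4). Thus, under the planted clique hypothesis, the best exponent of $k$ for polarization is exactly $1/2$.

Fourth, we give a randomized $O(\log^2 n\,\log^3(2k))$-approximation for disagreement, with no conditions on the input (Theorem 6). So the lower bound is specific to polarization, and an analysis that treats both measures alike cannot detect the difference.

**Related work.** The closest work is [20], which also proves that maximizing disagreement exactly is NP-hard. Chen and Rácz [8] and Gaitonde, Kleinberg and Tardos [12] study adversaries who may move opinions in both directions. For adversaries who change the users' resistance, Ristache, Spaeh and Tsourakakis prove NP-hardness for polarization [17] and inapproximability for the median opinion [18]. We are not aware of an earlier inapproximability result for the full-information problem of [20].

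Our problem is related to sparse principal component analysis (PCA). Theorem 4 adapts the column-truncation algorithm of Chan, Papailiopoulos and Rubinstein [7], and Theorem 6 uses the relaxation of d'Aspremont et al. [9]. Reductions from planted clique to sparse PCA go back to Berthet and Rigollet [5]. We also use the hardness of matrix norms [4, 6]. The new step in our lower bounds is the transfer of such matrix problems to the FJ model.

Our rounding for disagreement uses ball growing [3] and the chaining method for Gaussian processes. The idea of splitting a vector solution into localized functions appears in work on small-set expansion and higher-order Cheeger inequalities [14, 16]. There the quantity to be controlled is a Laplacian form. The disagreement matrix has off-diagonal entries of both signs, so we need a different localization lemma.

## 2 Preliminaries

Let $G=(V,E,w)$ be an undirected graph with $n\ge2$ nodes, positive weights and Laplacian $L$. Put $R=(I+L)^{-1}$. This matrix is symmetric and entrywise nonnegative, and $R\mathbf 1=\mathbf 1$. In the FJ model, innate opinions $s$ lead to the expressed opinions $z=Rs$.

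For a map $f$ from $V$ to a Euclidean space and an edge $e=uv$, write $\nabla_e f=f(u)-f(v)$ and $\mathcal E(f)=\sum_e w_e|\nabla_e f|^2$. Matrices act on such maps coordinatewise. For real-valued maps, $f^\top Lg=\sum_e w_e\nabla_ef\,\nabla_eg$. With $\bar z$ the mean of $z$, the two measures are

$$
\mathcal P(s)=\sum_u(z_u-\bar z)^2,\qquad \mathcal D(s)=\mathcal E(z)=s^\top Ks,\quad\text{where } K=RLR .
$$

Each has the form $s^\top As$ with $A\succeq0$ and $A\mathbf 1=0$. We write $\|s\|_A=\sqrt{s^\top As}$, which is a seminorm. For $T\subseteq V$, the vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere.

All inputs are rational. A *$\rho$-approximation* runs in polynomial time and returns a solution of value at least $\mathrm{OPT}/\rho$. A randomized one must do so with probability at least $2/3$.

The *planted clique hypothesis* concerns the random graph $G(N,1/2)$ and the same graph with a clique added on $\lceil N^{1/2-\eta}\rceil$ random nodes. It states that, for every fixed $\eta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes the two with success probability $2/3$. *ETH* [13] states that 3-SAT requires exponential time.

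We use four known results. Here $\|F\|_{2\to p}=\max_{\|v\|_2=1}\|Fv\|_p$.

* **(F1)** [15] Given a $b\times b$ matrix $A\succeq0$, one can find in randomized polynomial time, with probability at least $2/3$, a vector $\xi\in\{\pm1\}^b$ with $\xi^\top A\xi\ge\frac12\max_{y\in[-1,1]^b}y^\top Ay$.
* **(F2)** [19; 10, Theorem 12.31] Let $\chi_1,\dots,\chi_b$ be orthonormal functions on a probability space, bounded by $1$ in absolute value. Let $H$ have $a$ independent rows distributed as $(\chi_1,\dots,\chi_b)$. Suppose $a\ge Cm\ln^4b$, where $C$ is an absolute constant. Then, with probability $1-o(1)$ as $b\to\infty$, we have $\|Hy\|_2^2\le2a\|y\|_2^2$ for all $y$ with $\|y\|_0\le m$.
* **(F3)** [4, Theorems 2.5 and 9.4] Under ETH, for every $\delta<1/2$, no deterministic polynomial-time algorithm estimates $\|F\|_{2\to4}$ for $b\times b$ matrices within a factor $\exp((\log b)^\delta)$.
* **(F4)** [6, Theorem 1.3] It is NP-hard to estimate $\|F\|_{2\to1}^2$ within any constant factor smaller than $\pi/2$.

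Proofs that are not given in the main text appear in Appendix A.

## 3 Problem definition, hardness and algorithms

We study the full-information problem exactly as it is posed in [20].

**Problem 1.** Given $G$, innate opinions $s_0\in[0,1]^n$ and a budget $k$, maximize $s^\top As$ subject to $\|s-s_0\|_0=k$ and $s(u)\in\{s_0(u),1\}$ for all $u$.

Put $d=\mathbf 1-s_0$ and $U=\{u:d_u>0\}$. We assume $1\le k\le|U|$. Since $A\mathbf 1=0$, radicalizing a set $S\subseteq U$ yields the discord $\|d_{U\setminus S}\|_A^2$.

### 3.1 Encoding quadratic forms in a network

The matrix of $\mathcal P$ is highly structured. The next theorem shows that its small principal submatrices can nevertheless carry an arbitrary form.

**Theorem 1.** *Let $H\in\mathbb Z^{a\times b}$, let $\beta=1+\max_{i,j}|H_{ij}|$, and let $q$ be a positive integer. In time polynomial in $a,b,\beta,q$ one can construct a connected unweighted graph with $n=\Theta(a(q\beta ab)^6)$ nodes, a set $U$ of $2b$ nodes, and a number $\gamma>0$ with $\gamma^2$ rational, such that the following holds. For every $x=(x^+,x^-)\in[0,1]^b\times[0,1]^b$, viewed as a vector supported on $U$,*

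$$
\left|\frac{\sqrt{\mathcal P(\mathbf 1-x)}}{\gamma}-\|H(x^+-x^-)\|_2\right|\le\frac1q .
$$

The nodes of $U$ have degree $\Delta$, and their neighbors lie in cliques of size $M$, where $\Delta\ll M\ll\Delta^2$. The expressed opinion of a node of $U$ is within about $1/\Delta$ of the mean, so it adds only about $1/\Delta^2$ to the polarization. Its influence on the cliques contributes on the larger scale $1/M$. We prescribe this influence by choosing how many neighbors it has in each clique.

*Proof.* Let

$$
B=\begin{pmatrix}H&-H\\-H&H\end{pmatrix},\qquad r=2a,\quad p=2b,\quad t=(16q\beta rp)^2,\quad M=t^3 .
$$

All rows and columns of $B$ sum to zero. Take one node $u\in U$ for each column, and disjoint cliques $C_1,\dots,C_r$ of size $M$ for the rows. Join $u$ to $t^2(\beta+B_{ju})\ge1$ nodes of $C_j$. Each clique receives $\beta pt^2\le M$ such edges, so we can give them distinct endpoints in the clique. The graph is connected, and every $u\in U$ has degree $\Delta=\beta rt^2$.

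Let $z=Rx$. Then $z\ge0$ and $\sum_vz_v=\|x\|_1\le p$. Put $\zeta_j=\sum_{v\in C_j}z_v$. For a clique node $v$, let $\phi_v=z_u-z_v$ if $v$ has a neighbor $u\in U$, and let $\phi_v=0$ otherwise. The equations $(I+L)z=x$ read

$$
(M+1)z_v=\zeta_j+\phi_v\quad(v\in C_j),\qquad(\Delta+1)z_u=x_u+\sum_{v\sim u}z_v\quad(u\in U).\tag{1}
$$

Since $\zeta_j+\phi_v\le\|z\|_1\le p$, every clique node has $0\le z_v\le p/M$. The second equation then gives $0\le z_u-x_u/(\Delta+1)\le p/M$. Hence

$$
\left|\phi_v-\frac{x_u}{\Delta+1}\right|\le\frac pM\qquad\text{whenever }v\sim u\in U.\tag{2}
$$

In particular, $z_u\le2/t^2$ and $|\phi_v|\le2/t^2$.

Summing the first equation of (1) over $C_j$ gives $\zeta_j=\sum_{v\in C_j}\phi_v$. We apply (2) to the $\beta pt^2$ edges that enter $C_j$. For every $v\in C_j$ this yields

$$
\left|(M+1)z_v-\frac{t^2}{\Delta+1}\bigl(\beta\|x\|_1+(Bx)_j\bigr)\right|\le\frac{\beta p^2}{t}+\frac2{t^2}\le\frac{2\beta p^2}{t}.
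$$

Set $\kappa=t^2/((\Delta+1)(M+1))$. Let $g$ equal $(Bx)_j$ on $C_j$ and $0$ on $U$, and define the error vector $e$ by

$$
z=\kappa\beta\|x\|_1\mathbf 1+\kappa g+e .
$$

On the cliques we have shown $|e_v|\le2\beta p^2/(tM)$. On $U$ we have $|e_u|\le2/t^2$, because $0\le\kappa\beta\|x\|_1\le p/M\le1/t^2$.

The entries of $g$ sum to zero, and $\|g\|_2=\sqrt{2M}\,\|H(x^+-x^-)\|_2$. Put $\gamma=\kappa\sqrt{2M}\ge1/(4\beta r\sqrt M)$. Now $\sqrt{\mathcal P(\mathbf 1-x)}=\sqrt{\mathcal P(x)}$ is the norm of the projection of $z$ onto $\mathbf 1^\perp$. So the difference in the theorem is at most

$$
\frac{\|e\|_2}{\gamma}\le\frac{8\beta^2r^{3/2}p^2}{t}+\frac{8\beta r\sqrt p}{\sqrt t}\le\frac1q.\qquad\square
$$

### 3.2 Computational hardness

We can now state the lower bound.

**Theorem 2.** *Consider Problem 1 for polarization, restricted to connected unweighted graphs and $s_0\in\{0,1\}^n$. Fix $\varepsilon,\delta\in(0,1/2)$.*

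1. *Under the planted clique hypothesis, there is no randomized $k^{1/2-\varepsilon}$-approximation and no randomized $n^{1/40}$-approximation.*
2. *Under ETH, there is no deterministic $\exp((\log n)^\delta)$-approximation.*
3. *It is NP-hard to approximate the optimum within $\pi/2-\varepsilon$.*

All three parts use the same reduction. For a nonzero $H\in\mathbb Z^{a\times b}$ and $1\le m\le b$, let

$$
\mathrm{val}(H,m)=\max\{\|Hy\|_2^2:\ y\in\{-1,0,1\}^b,\ \|y\|_0\le m\}\ \ge1 .
$$

By convexity, the maximum is attained with $\|y\|_0=m$. Take the graph of Theorem 1 with a constant $q\ge4$. Set $s_0=0$ on $U$, set $s_0=1$ elsewhere, and let $k=m$.

Every feasible solution is $\mathbf 1-x$ for some $x\in\{0,1\}^U$ with exactly $m$ zeros. Thus $y=x^+-x^-$ has at most $m$ nonzero entries. Conversely, every $y\in\{-1,0,1\}^b$ with exactly $m$ nonzero entries arises in this way. Therefore, with room to spare,

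$$
\left|\sqrt{\mathrm{OPT}}/\gamma-\sqrt{\mathrm{val}(H,m)}\right|\le2/q.\tag{3}
$$

Consequently, a $\rho$-approximation estimates $\mathrm{val}(H,m)$ within a factor $\rho\,\bigl(\frac{q+2}{q-2}\bigr)^2\le9\rho$. Appendix A.1 completes the proof by choosing $H$. Inequality (3), and hence Theorem 2, also holds if the adversary may change *at most* $k$ opinions.

The constant-factor guarantee of [20] concerns linear budgets. The lower bound reaches this regime as well.

**Corollary 3.** *Fix a rational $\alpha\in(0,1)$. The $n^{1/40}$ bound and the ETH bound of Theorem 2 hold, under the same hypotheses, for connected unweighted graphs, $s_0\in[0,1]^n$ and $k=\lceil\alpha n\rceil$.*

*Proof.* Choose the constant $q$ so large that $2b\le k\le n-b$. In the instance above, lower the opinions of $k+m-2b$ clique nodes to $1-\tau$, where $0<\tau\le\min\{1,\gamma/(q\sqrt n)\}$. Now exactly $k+m$ opinions are below $1$, so a solution leaves exactly $m$ of them unchanged.

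Let $x$ indicate the unchanged nodes among the $2b$ special nodes. Then $x^+-x^-$ has at most $m$ nonzero entries, and every sign vector with exactly $m$ nonzero entries occurs. Since $\mathcal P(v)\le\|v\|_2^2$, the lowered opinions change $\sqrt{\mathcal P}/\gamma$ by at most $1/q$. So (3) still holds. $\square$

Unlike Theorem 2, the corollary uses the equality constraint in Problem 1. In both results the variance of the innate opinions tends to zero. Hence low variance alone cannot replace the conditions in [20].

### 3.3 A matching algorithm for polarization

**Theorem 4.** *Problem 1 has a deterministic $O(\sqrt k)$-approximation, for both measures.*

We first remove the equality constraint. Let $m=\min\{k,|U|-k\}$. If $m=0$ there is only one solution, so assume $m\ge1$. Define

$$
\Gamma=\max\{\|d_T\|_A^2:\ T\subseteq U,\ |T|\le m\},
$$

and let $T^*$ attain the maximum.

**Lemma 5.** *Let $\rho\ge1$. Given $T\subseteq U$ with $|T|\le m$ and $\|d_T\|_A^2\ge\Gamma/\rho$, one can compute in polynomial time a solution of Problem 1 of value at least $\mathrm{OPT}/(36\rho)$.*

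*Proof of Theorem 4.* Put $a_{uv}=d_ud_vA_{uv}$. For each $u\in U$, let $T_u$ maximize $\sum_{v\in T}a_{uv}$ over sets $T\subseteq U$ of size at most $m$. Let $F$ consist of the $m$ nodes of $U$ with the largest $a_{uu}$. A uniformly random subset of $F$ has expected value at least $\frac14\sum_{u\in F}a_{uu}$. The method of conditional expectations finds a subset that is at least this good.

Let $\mu$ be the best value of $\|d_T\|_A^2$ among this subset and the sets $T_u$. Applying Cauchy–Schwarz twice,

$$
\Gamma\le\sum_{u\in T^*}\sum_{v\in T_u}a_{uv}\le\sqrt\mu\sum_{u\in T^*}\sqrt{a_{uu}}\le\sqrt\mu\,\sqrt{4m\mu}=2\sqrt m\,\mu .
$$

Now apply Lemma 5. $\square$

### 3.4 Maximizing the disagreement

**Theorem 6.** *Problem 1 for disagreement has a randomized $O(\log^2n\,\log^3(2k))$-approximation.*

The main tool turns a vector solution into sets of large disagreement. Let $X$ map $V$ to a Euclidean space, and put

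$$
\Phi=R^2X,\qquad Y=L\Phi=KX,\qquad\nu=\sum_u\langle X_u,Y_u\rangle .
$$

On an eigenspace of $L$ with eigenvalue $\lambda$, the quantities $\nu$, $\mathcal E(\Phi)$ and $\mathcal E(Y)$ have multipliers $\lambda/(1+\lambda)^2$, $\lambda/(1+\lambda)^4$ and $\lambda^3/(1+\lambda)^4$. Hence

$$
\mathcal E(\Phi)\le\nu,\qquad\mathcal E(Y)\le\nu.\tag{4}
$$

Consider nonempty sets $T_i\subseteq V$ with *margins* $\sigma_i>0$, and let $N_i=\{y:\operatorname{dist}(y,Y(T_i))<\sigma_i\}$. We call the family *separated* if the $N_i$ are pairwise disjoint and each $N_i$ lies in a ball of the form $\{y:|y-c_i|\le|c_i|/2\}$.

**Lemma 7.** *If the family is separated and $\mathcal D(\mathbf 1_{T_i})\le\theta_i|T_i|$ with $\theta_i>0$, then*

$$
\sum_i\frac{\sigma_i^2|T_i|}{\theta_i}\le1600\,\nu .
$$

The proof distinguishes whether the influence of $T_i$ leaves the region $N_i$. If it does, it creates disagreement on its way out. The remaining sets have nearly disjoint areas of influence, so we can treat them independently.

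*Proof.* Call the left-hand side $\Lambda$. Put $x_i=(\sigma_i/\theta_i)\mathbf 1_{T_i}$, $z_i=Rx_i\ge0$ and $\mu_i=\|x_i\|_1=\|z_i\|_1$. Then $\Lambda=\sum_i\sigma_i\mu_i$ and $\sum_i\mathcal E(z_i)\le\Lambda$. Let $g_e=\max_i|\nabla_ez_i|$. By (4) and Cauchy–Schwarz,

$$
\sum_ew_eg_e|\nabla_eY|\le\sqrt{\Lambda\nu},\qquad\sum_ew_eg_e|\nabla_e\Phi|\le\sqrt{\Lambda\nu}.\tag{5}
$$

The sets $V_i=\{v:Y_v\in N_i\}$ are disjoint. Call $i$ *leaky* if $\sum_{v\notin V_i}z_i(v)>\mu_i/14$.

**Case 1: leaky indices.** Let $f_i(v)=(\sigma_i-\operatorname{dist}(Y_v,Y(T_i)))_+$. This function equals $\sigma_i$ on $T_i$, is at most $\sigma_i$ everywhere, and vanishes outside $V_i$. Since $Lz_i=x_i-z_i$, every leaky $i$ has $f_i^\top Lz_i\ge\sigma_i\mu_i/14$. Along an edge $e$, at most two of the $f_i$ change, each by at most $|\nabla_eY|$. So (5) gives

$$
\sum_{i\text{ leaky}}\sigma_i\mu_i\le28\sqrt{\Lambda\nu}.\tag{6}
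$$

**Case 2: the other indices.** From now on $i$ and $j$ range over non-leaky indices, and an empty maximum is $0$. Put $r_i=|c_i|$ and $\hat c_i=c_i/r_i$. We have $\sigma_i\le r_i/2$, and for $v\in V_i$,

$$
r_i/2\le\langle\hat c_i,Y_v\rangle\le|Y_v|\le3r_i/2 .
$$

Let $\tilde z_i=(z_i-\max_{j\ne i}z_j)_+$. At each node at most one $\tilde z_i$ is nonzero, and $|\nabla_e\tilde z_i|\le2g_e$. Since $Y=L\Phi$, inequality (5) gives

$$
\sum_i\sum_v\tilde z_i(v)\langle\hat c_i,Y_v\rangle=\sum_ew_e\sum_i\nabla_e\tilde z_i\,\langle\hat c_i,\nabla_e\Phi\rangle\le4\sqrt{\Lambda\nu}.\tag{7}
$$

To bound the left-hand side from below, let $h(v)=\max\{z_j(v):v\notin V_j\}$. If $v\in V_i$, then the $i$-th term at $v$ is at least

$$
(z_i(v)-h(v))\,r_i/2\ \ge\ z_i(v)r_i/2-h(v)|Y_v| .
$$

Among the terms with $v\notin V_j$, at most one is nonzero, and it is at least $-h(v)|Y_v|$. Since the indices are not leaky, (7) implies

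$$
\frac{13}{28}\sum_ir_i\mu_i\le4\sqrt{\Lambda\nu}+2\sum_vh(v)|Y_v|.\tag{8}
$$

It remains to bound the last sum. For $s>0$ define

$$
b_s(v)=\max\{z_j(v):3r_j/2\le s\},\qquad\Omega_s=\{v:|Y_v|>s\}.
$$

For every $j$ and $v$ we have $z_j(v)|Y_v|\le\frac32r_jz_j(v)+\int_0^{|Y_v|}b_s(v)\,ds$. Apply this to the index that attains $h(v)$, and sum over $v$:

$$
\sum_vh(v)|Y_v|\le\frac3{28}\sum_jr_j\mu_j+\int_0^\infty\sum_{v\in\Omega_s}b_s(v)\,ds.\tag{9}
$$

Let $v\in\Omega_s$, and let $j$ attain $b_s(v)$. (If no index qualifies, then $b_s\equiv0$.) Since $|Y_v|>3r_j/2$, we have $v\notin T_j$, so $((I+L)z_j)(v)=0$. Thus

$$
b_s(v)=\sum_uw_{uv}\bigl(z_j(u)-z_j(v)\bigr)\le\sum_uw_{uv}\bigl(b_s(u)-b_s(v)\bigr).
$$

When we sum over $v\in\Omega_s$, the edges inside $\Omega_s$ cancel. Each edge $e$ leaving $\Omega_s$ contributes at most $w_eg_e$. An edge $e$ leaves $\Omega_s$ only for $s$ in an interval of length at most $|\nabla_eY|$. By (5), the integral in (9) is therefore at most $\sqrt{\Lambda\nu}$.

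Now (8) and (9) give $\frac14\sum_ir_i\mu_i\le6\sqrt{\Lambda\nu}$. So the non-leaky indices contribute at most $12\sqrt{\Lambda\nu}$ to $\Lambda$. Together with (6), we obtain $\Lambda\le40\sqrt{\Lambda\nu}$. $\square$

We apply Lemma 7 twice. The first application deals with the unequal values $d_u$. For a nonempty $T\subseteq U$, define

$$
\operatorname{score}(T)=\Bigl(\min_{u\in T}d_u\Bigr)^2\,\frac{\mathcal D(\mathbf 1_T)}{|T|}.
$$

**Lemma 8.** *Every nonempty $S\subseteq U$ with $|S|\le m$ has a nonempty subset $T$ with $\mathcal D(d_S)\le O(m\log(2m))\operatorname{score}(T)$.*

The second application rounds a semidefinite program.

**Lemma 9.** *Given a nonempty $W\subseteq V$, one can find in polynomial time a set that maximizes $\mathcal D(\mathbf 1_T)/|T|$ over nonempty $T\subseteq W$ with $|T|\le m$, up to a factor $O(\log^2n\,\log^2(2m))$.*

**Algorithm.**

1. Start with $F=\emptyset$.
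2. While $|F|<m$, apply Lemma 9 to $\{u\in U\setminus F:d_u\ge d_v\}$ for every $v\in U\setminus F$. Add the returned set of highest score to $F$.
3. Use (F1) to choose $x_u\in\{\pm d_u\}$ for $u\in F$ that approximately maximize $\mathcal D(x)$, with $x=0$ outside $F$.
4. Split $F$ into at most four sets of size at most $m$ on which $x$ has constant sign. Pass the set $T$ with the largest $\mathcal D(d_T)$ to Lemma 5.

**Analysis.**

*Proof of Theorem 6.* Since $|U|\ge2m$, Step 2 ends with $m\le|F|<2m$. So the split in Step 4 exists. By Lemmas 8 and 9 there is $\rho=O(\log^2n\,\log^3(2m))$, $\rho\ge1$, with the following property. In each round, the chosen set has score at least $\mathcal D(d_S)/(\rho m)$ for every $S\subseteq U\setminus F$ with $|S|\le m$.

For the final $F$, let $\Gamma_F$ be the maximum of $\mathcal D(x)$ over vectors supported on $F$ with $|x_u|\le d_u$. We claim that $\Gamma_F\ge\Gamma/(4\rho)$. This is clear if $\mathcal D(d_{T^*\cap F})\ge\Gamma/4$.

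Otherwise, the triangle inequality gives $\mathcal D(d_{T^*\setminus F})\ge\Gamma/4$. The set $T^*\setminus F$ was available in every round, so every chosen set $T_j$ has score at least $\Gamma/(4\rho m)$. With $\lambda_j=\min_{u\in T_j}d_u$ and independent uniform signs $\xi_j$,

$$
\Gamma_F\ge\mathbb E\,\mathcal D\Bigl(\sum_j\xi_j\lambda_j\mathbf 1_{T_j}\Bigr)=\sum_j|T_j|\operatorname{score}(T_j)\ge\frac{\Gamma}{4\rho}.
$$

Step 3 loses a factor of $2$. Step 4 loses a factor of $16$, by the triangle inequality. Lemma 5 and $m\le k$ complete the proof. $\square$

## 4 Conclusion

Under the planted clique hypothesis, the constant-factor guarantee of [20] does not extend to arbitrary opinions. For polarization, the best exponent of $k$ is $1/2$. For disagreement, a polylogarithmic factor is achievable on every instance.

In our hard instances almost all users already hold an opinion at or near $1$. The lower bound therefore does not cover the special case $s_0=0$, or the two-sided adversary of [8]. It is also a worst-case statement, and it should not be read as evidence that real networks are safe from attacks.

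We have not optimized the exponent $1/40$ or the powers of the logarithms. It would be interesting to determine the best factor for disagreement, and to prove polynomial hardness for polarization assuming only $\mathrm P\ne\mathrm{NP}$.

## A Omitted Proofs

### A.1 Proof of Theorem 2

By (3), it suffices to show that $\mathrm{val}(H,m)$ is hard to estimate.

**Part 1.** Fix $\eta>0$ with $3\eta<\min\{\varepsilon,1/40\}$, and consider a planted clique instance on $N$ nodes. Fix three disjoint node sets $I,J,J'$ of size $a=\lfloor N/3\rfloor$. Let $g_{uv}=1$ if $uv$ is an edge, and $g_{uv}=-1$ otherwise. Define

$$
H_{i,(j,l)}=g_{ij}\,g_{il}\qquad(i\in I,\ j\in J,\ l\in J').
$$

Thus $b=a^2$ and $\beta=2$. Let $h=\lfloor N^{1/2-\eta}/4\rfloor$ and $m=h^2$.

Suppose a clique is planted. With probability $1-o(1)$ it has at least $h$ nodes in each of the three sets. Then $H$ contains an $h\times m$ block of ones, so $\mathrm{val}(H,m)\ge hm^2=h^5$.

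Suppose no clique is planted. Then the rows of $H$ are independent and identically distributed. The entries of a row are distinct products of two independent uniform signs, so they are orthonormal. Since $m\ln^4b=o(a)$, (F2) gives $\mathrm{val}(H,m)\le2ah^2$ with probability $1-o(1)$.

The gap between the cases is $h^3/(2a)=\Omega(N^{1/2-3\eta})$. The resulting instance of Problem 1 has $k=m\le N$ and $n=O(N^{19})$. By the choice of $\eta$, both $9k^{1/2-\varepsilon}$ and $9n^{1/40}$ are smaller than the gap for large $N$. Either approximation, run a constant number of times with the best solution kept, would therefore distinguish the cases.

**Rounding the entries.** For the other two parts, let $F$ be a nonzero $b\times a$ matrix. Scale it so that its largest absolute entry is $qab$, and round the entries to integers. For $p\in\{1,4\}$, the $2\to p$ norm of the scaled matrix is at least $qab$, and that of the rounding error is at most $ab$. So, at a relative error of $1/q$, we may assume that $F$ has polynomially bounded integer entries. Put $H=F^\top$. By duality,

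$$
\sqrt{\mathrm{val}(H,m)}=\max_{\|v\|_2=1}\bigl(\text{sum of the $m$ largest numbers }|(Fv)_i|\bigr).\tag{10}
$$

**Part 2.** Let $a=b$ and $\psi=\max_{1\le m\le b}m^{-3/4}\sqrt{\mathrm{val}(H,m)}$. By (10) and Hölder's inequality, $\psi\le\|F\|_{2\to4}$. Also by (10), for a unit vector $v$ the $m$-th largest $|(Fv)_i|$ is at most $\psi m^{-1/4}$. Hence

$$
\psi\le\|F\|_{2\to4}\le(1+\ln b)^{1/4}\psi .
$$

Run the assumed approximation for every $m$. Since $n$ is polynomial in $b$, this estimates $\|F\|_{2\to4}$ within $\exp(O((\log b)^\delta))$. This contradicts (F3), applied with an exponent between $\delta$ and $1/2$.

**Part 3.** By (10), $\mathrm{val}(H,b)=\|F\|_{2\to1}^2$. Take a sufficiently large constant $q$ and apply (F4). $\square$

### A.2 Proof of Lemma 5

Let $\ell=|U|-k$, and consider the convex function $\xi\mapsto\|(d_u\xi_u)_u\|_A$ on the polytope $\{\xi\in[0,1]^U:\sum_u\xi_u=\ell\}$. The integral points of the polytope are the feasible solutions, with $\xi$ indicating the unchanged nodes.

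Any point can be made integral without decreasing the function, by pipage rounding [1]. Indeed, a non-integral point has two fractional coordinates. We shift mass between them until one becomes integral, and by convexity one of the two directions causes no loss. It therefore suffices to find a good fractional point.

The uniform point has value $c_0=(\ell/|U|)\|d\|_A$. Put

$$
\tau=\frac{m-|T|}{|U|-|T|}\le\frac m{|U|}\le\frac12,\qquad\xi=(1-\tau)\mathbf 1_T+\tau\mathbf 1_U .
$$

The entries of $\xi$ sum to $m$.

If $m=\ell$, then $\sqrt{\mathrm{OPT}}\le\sqrt\Gamma$. The point $\xi$ lies in the polytope and has value $c_1\ge\frac12\|d_T\|_A-c_0$.

Otherwise $m=k$ and $\|d\|_A\le2c_0$, so $\sqrt{\mathrm{OPT}}\le2c_0+\sqrt\Gamma$. The point $\mathbf 1_U-\xi$ lies in the polytope and has value $c_1=(1-\tau)\|d-d_T\|_A\ge\frac12\|d_T\|_A-c_0$.

In both cases $c=\max\{c_0,c_1\}\ge\frac14\|d_T\|_A$. Therefore $\sqrt{\mathrm{OPT}}\le2c+4\sqrt\rho\,c\le6\sqrt\rho\,c$. $\square$

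### A.3 Proof of Lemma 8

Take the real-valued map $X=d_S$, so that $Y=Kd_S$ and $\nu=\mathcal D(d_S)$. Let $\Theta>0$ be any upper bound on the scores of the nonempty subsets of $S$.

For $i\in\mathbb Z$, let $S_i=\{u\in S:2^i\le Y_u<2^{i+1}\}$. Order each nonempty $S_i$ by decreasing $d_u$. Let $T_i$ be a prefix that maximizes $|T_i|\lambda_i^2$, where $\lambda_i=\min_{u\in T_i}d_u$. The $l$-th node of $S_i$ then has $d_u^2\le|T_i|\lambda_i^2/l$, so

$$
\sum_{u\in S_i}d_u^2\le(1+\ln m)\,|T_i|\lambda_i^2 .
$$

Give $T_i$ the margin $2^i/4$. Then $N_i\subseteq[\frac34 2^i,\frac94 2^i]$, which is the required ball for $c_i=\frac32 2^i$. These intervals are disjoint for even $i$, and also for odd $i$. Applying Lemma 7 to the two families, with $\theta_i=\Theta/\lambda_i^2$, gives $\sum_i4^i|T_i|\lambda_i^2=O(\Theta\nu)$.

Finally, $0\le\nu\le\sum_i\sum_{u\in S_i}d_uY_u$. By Cauchy–Schwarz,

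$$
\nu^2\le m\sum_i4^{i+1}\sum_{u\in S_i}d_u^2=O(m\log(2m)\,\Theta\nu).
$$

The lemma follows by letting $\Theta$ decrease to the largest score. $\square$

### A.4 Proof of Lemma 9

If $K_{uu}=0$ for all $u\in W$, then every subset of $W$ has value zero. Otherwise, consider the semidefinite program

$$
\max\sum_{u,v\in W}K_{uv}\langle X_u,X_v\rangle\quad\text{subject to}\quad\sum_u|X_u|^2\le1,\qquad\sum_{u,v}|\langle X_u,X_v\rangle|\le m.\tag{11}
$$

It is a relaxation, because $X=\mathbf 1_T/\sqrt{|T|}$ is feasible for $|T|\le m$. After dividing the objective by $\max_{u\in W}K_{uu}$, its coefficients lie in $[-1,1]$ and its optimum is at least $1$. So we can compute in polynomial time feasible rational vectors whose value $\nu>0$ is at least half the optimum (see, e.g., [2]). Set $X=0$ outside $W$, and let $Y=KX$.

We build a list of candidate sets that contains all singletons of $W$, and we return the best one. Let $\theta>0$ be its ratio $\mathcal D(\mathbf 1_T)/|T|$. We must show that $\nu=O(\log^2n\,\log^2(2m))\,\theta$.

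**Scales.** Let $J=\lceil\log_2n\rceil$, let $s_J=\max_{u\in W}|Y_u|>0$, and put $s_j=2^{j-J}s_J$ for $0\le j\le J$. By Cauchy–Schwarz for the form $K$, we have $|Y_u|^2\le K_{uu}\nu$. Since the singletons are candidates, $s_J\le\sqrt{\theta\nu}$.

Call a point $y\in Y(W)\cup\{0\}$ *crowded at level $j$* if $|y|\le s_j$, or if at least $m$ nodes $v\in W$ satisfy $|Y_v-y|\le s_j$. A crowded point stays crowded at higher levels. Let $P_j$ be a maximal set of crowded points that contains $0$ and has pairwise distances greater than $4s_j$. Let $Q_j$ be the set of nodes $u\in W$ for which $Y_u$ is not crowded. Note that $P_J=\{0\}$ and $Q_J=\emptyset$.

**Candidates from crowded points.** Every $p\in P_j\setminus\{0\}$ has $|p|>4s_j$. So there are $m$ nodes within distance $s_j$ of $p$, and we list such a set. With margin $s_j$ and centers $p$, the sets listed at level $j$ form a separated family. Lemma 7 gives

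$$
s_j^2\,m\,(|P_j|-1)=O(\theta\nu).\tag{12}
$$

**Candidates from the other nodes.** Let $\ell=\lceil\log_2(2m)\rceil$ and $\tau=s_j/(2\ell)$. Starting from $Q_j$, repeat the following until no node remains. Pick a remaining node $u$, and let $B_i$ be the set of remaining nodes $v$ with $|Y_v-Y_u|\le i\tau$. Since $|B_0|\ge1$ and $|B_\ell|<m$, some $i<\ell$ has $|B_{i+1}|\le2|B_i|$. List $B_i$ and delete $B_{i+1}$.

The listed sets contain at least half of $Q_j$, and their images under $Y$ are more than $\tau$ apart. The $\tau/2$-neighborhood of $Y(B_i)$ lies within distance $s_j/2<|Y_u|/2$ of $Y_u$. So these sets are separated with margin $\tau/2$, and Lemma 7 gives

$$
s_j^2\,|Q_j|=O(\ell^2\theta\nu).\tag{13}
$$

**Chaining.** For $u\in W$, put $\pi_{-1}(u)=Y_u$. For $0\le j\le J$, let $\pi_j(u)=Y_u$ if $u\in Q_j$. Otherwise let $\pi_j(u)$ be the point of $P_j$ nearest to $\pi_{j-1}(u)$, with ties broken by a fixed order.

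In the first case $\pi_j(u)=\pi_{j-1}(u)$. In the second case $\pi_{j-1}(u)$ is crowded at level $j$, so the maximality of $P_j$ gives $|\pi_{j-1}(u)-\pi_j(u)|\le4s_j$. Since $\pi_J(u)=0$,

$$
\nu=\sum_{j=0}^J\ \sum_{u\in W}\langle X_u,\ \pi_{j-1}(u)-\pi_j(u)\rangle .
$$

The term $j=0$ is at most $4s_0\sqrt n\le4\sqrt{\theta\nu}$. Now let $j\ge1$. By the first constraint of (11), the nodes of $Q_{j-1}$ contribute at most $4s_j\sqrt{|Q_{j-1}|}$.

Group the other nodes by the point $p=\pi_{j-1}(u)\in P_{j-1}$. The increment depends only on $p$, and it is zero for $p=0$. By Cauchy–Schwarz and the second constraint of (11), these nodes contribute at most

$$
4s_j\sum_{p\ne0}\ \Bigl|\sum_{u\text{ in the group of }p}X_u\Bigr|\le4s_j\sqrt{m\,(|P_{j-1}|-1)} .
$$

Since $s_j=2s_{j-1}$, the bounds (12) and (13) show that every level contributes $O(\ell\sqrt{\theta\nu})$. Hence $\nu=O(J\ell\sqrt{\theta\nu})$, that is, $\nu=O(J^2\ell^2)\,\theta$. $\square$
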